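\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\mb}{\boldsymbol}
\newcommand{\mc}{\mathcal}
\newcommand{\tX}{\boldsymbol{\mathcal{X}}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}[1]{\mathbb{P}\left[\,#1\,\right]}
\newcommand{\norm}[2]{\|#1\|_{#2}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{Least-Squares Deal: Elementary Lower Bounds\\ for Tensor Recovery}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A standard way to recover a low-rank tensor from linear measurements is to
minimize a weighted sum of the nuclear norms of its unfoldings. Mu, Huang,
Wright and Goldfarb proved that for $K$-way tensors of length $n$ and Tucker
rank $r$, this method needs $\Omega(rn^{K-1})$ Gaussian measurements. They
deduced this from a lower bound for arbitrary sums of norms, whose proof rests
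on conic integral geometry. We give a short, self-contained proof of both
statements. Below the threshold, with high probability, the least-squares
solution is smaller than the true signal in every one of the norms. Verifying
this takes one line of algebra and one Chernoff bound, and no convex analysis.
The resulting probability estimate is stronger than the original one, and it
holds for all choices of weights simultaneously.
\end{abstract}

\section{Introduction}

Videos, hyperspectral images and many other kinds of data come as multiway
arrays, or tensors. Such arrays have a great many entries, but are often close
to {\em low-rank} \cite{KB09}. One may therefore hope to reconstruct a tensor
$\tX_0\in\reals^{n\times\cdots\times n}$ with $K\ge2$ modes from linear
measurements $\mc G[\tX_0]\in\reals^m$, with $m$ far below the ambient
dimension $N=n^K$. Unless stated otherwise, $\mc G$ is {\em Gaussian}: its
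$m\times N$ matrix has independent standard normal entries.

The mode-$i$ {\em unfolding} $\tX_{(i)}$ is the $n\times n^{K-1}$ matrix whose
rows are labeled by the $i$-th index of $\tX$ and whose columns are labeled by
the remaining indices. The ranks of the $K$ unfoldings form the {\em Tucker
rank}. For $1\le r\le n$, we write $\mathfrak T_r$ for the set of tensors
whose unfoldings all have rank at most $r$. The {\em sum-of-nuclear-norms
(SNN)} model \cite{LMWY09} estimates $\tX_0\in\mathfrak T_r$ by minimizing
$\sum_i\lambda_i\norm{\tX_{(i)}}{*}$ over the tensors that fit the data, where
$\norm{\cdot}{*}$ is the sum of the singular values.

Tomioka et al.\ \cite{TSHK11} showed that on the order of $rn^{K-1}$
measurements suffice for this model. Mu, Huang, Wright and Goldfarb
\cite[Theorem 3]{MHWG13} proved a matching lower bound, even though $r^K+nrK$
parameters describe any element of $\mathfrak T_r$. Their bound is a special
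case of a theorem on arbitrary sums of norms \cite[Theorem 5]{MHWG13}. In
Section \ref{sec:SNN} we prove both theorems by exhibiting one feasible point
that beats the true signal: {\em the least-squares solution}. The entire
argument consists of the inequality \eqref{eqn:compare} and a tail bound
proved in Appendix \ref{app:SNN}. Section \ref{sec:better}, which the proof
does not need, shows that in general nothing is lost by testing only this
point.

The weakness of combined norms was discovered by Oymak et al.\ \cite{OJFEH15},
and we know of two earlier routes to it. The route of \cite{MHWG13} passes
from the descent cone to its polar, encloses the polar in a circular cone,
estimates the statistical dimension of that cone through its intrinsic
volumes, and applies the approximate kinematic formula of Amelunxen et al.\
\cite{ALMT14}. Kliesch, Szarek and Jung \cite{KSJ19} follow it to treat maxima
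of norms and to improve a constant. The second route, in the final version of
\cite{OJFEH15}, is the closest to ours. For a unit signal $\mb x_0$, it bounds
from below the correlation of every subgradient with $\mb x_0$, and compares
this with $\norm{\mc G[\mb x_0]}{2}/\sigma_{\min}(\mc G^*)$
\cite[Theorem 3.1, Proposition 3.1]{OJFEH15}. That paper also covers cone
constraints and other ensembles. However, its argument needs an estimate for
the least singular value of a random matrix, and its Gaussian theorem is
stated only up to one hundredth of the threshold of \cite{MHWG13}.

The ratio just mentioned is an upper bound on the length of the least-squares
solution, so our Lemma \ref{lem:compare} can be read as a primal counterpart
of the criterion of \cite{OJFEH15}. The inscribed-ball picture behind the
lemma also appears there, in Figure 2 of the arXiv version. Our Lemma
\ref{lem:tail} is the classical upper tail estimate for random projections
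(see Dasgupta and Gupta \cite{DG03}), which we prove in full by the standard
device of comparing the sphere with a Gaussian vector. Our contribution is to
use the least-squares solution itself as the competitor. This removes the
cones, the subgradients and the singular value estimate, and it keeps the full
threshold.

\section{Bounds for the Sum of Nuclear Norms}\label{sec:SNN}

Throughout, {\em weights} are numbers $\lambda_1,\dots,\lambda_K\ge0$, not all
zero, and $m\ge1$.\footnote{The excluded cases are trivial. If $m=0$, the zero
signal is feasible and optimal. If all $\lambda_i$ vanish and $m<N$, there are
infinitely many optimal solutions.} The SNN model is the program
\begin{equation}\label{eqn:SNN}
\text{minimize}\quad\sum_{i=1}^K\lambda_i\norm{\tX_{(i)}}{*}
\quad\text{subject to}\quad\mc G[\tX]=\mc G[\tX_0].
\end{equation}
We prove the following lower bound.

\begin{theorem}\label{thm:SNN}
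For nonzero $\tX_0\in\mathfrak T_r$, put
$\kappa=n^{K-1}\min_i\norm{(\tX_0)_{(i)}}{*}^2/\norm{\tX_0}{F}^2$. If
$m<\kappa$, then with probability at least
$1-\exp\big(-\frac{(\kappa-m)^2}{4\kappa}\big)$ there are no weights for which
$\tX_0$ is optimal in \eqref{eqn:SNN}. The value $\kappa=rn^{K-1}$ is attained
in $\mathfrak T_r$.
\end{theorem}

Theorem 3 of \cite{MHWG13} fixes the weights, assumes $m\le\kappa-2$, and
bounds the probability that $\tX_0$ is the unique optimum by the right-hand
side of
\begin{equation}\label{eqn:stronger}
\exp\left(-\frac{(\kappa-m)^2}{4\kappa}\right)
\;\le\;4\exp\left(-\frac{(\kappa-m-2)^2}{16(\kappa-2)}\right).
\end{equation}
This inequality holds for $m\le\kappa-2$ because $(t-m)^2/t=(t-m)(1-m/t)$
increases on $t\ge m$. So Theorem \ref{thm:SNN} contains that result. As in
\cite{MHWG13}, we derive it from a statement about arbitrary norms.

\subsection*{Signals with several structures}

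Let $\mb x_0\in\reals^N$ be nonzero, and let
$\norm{\cdot}{(1)},\dots,\norm{\cdot}{(K)}$ be norms on $\reals^N$. Assume
that the $i$-th norm is $L_i$-Lipschitz, that is,
$\norm{\mb x}{(i)}\le L_i\norm{\mb x}{2}$ for all $\mb x$. We study the
program
\begin{equation}\label{eqn:general}
\text{minimize}\quad\sum_{i=1}^K\lambda_i\norm{\mb x}{(i)}
\quad\text{subject to}\quad\mc G[\mb x]=\mc G[\mb x_0]
\end{equation}
in terms of the parameters of \cite{MHWG13},
\begin{equation}\label{eqn:kappa}
\kappa_i=\frac{N\norm{\mb x_0}{(i)}^2}{L_i^2\norm{\mb x_0}{2}^2},
\qquad\kappa=\min_i\kappa_i\in(0,N].
\end{equation}

Let $\mb P$ be the orthogonal projection onto the row space of $\mc G$. Since
$\mb x_0-\mb P\mb x_0$ lies in the null space of $\mc G$, the point
$\mb P\mb x_0$ is feasible. It is the least-squares solution, meaning the
feasible point of least Euclidean norm. We measure its length by
\begin{equation}
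Z=N\norm{\mb P\mb x_0}{2}^2\,/\,\norm{\mb x_0}{2}^2 .
\end{equation}
For every $i$, these definitions give
\begin{equation}\label{eqn:compare}
\norm{\mb P\mb x_0}{(i)}\;\le\;L_i\norm{\mb P\mb x_0}{2}
\;=\;\sqrt{Z/\kappa_i}\;\norm{\mb x_0}{(i)}.
\end{equation}
We have proved:

\begin{lemma}\label{lem:compare}
Let $\mc G$ be any linear operator. If $Z<\kappa$, then the feasible point
$\mb P\mb x_0$ is strictly smaller than $\mb x_0$ in each of the $K$ norms.
Hence there are no weights for which $\mb x_0$ is optimal in
\eqref{eqn:general}.
\end{lemma}

Geometrically, each of the $K$ norm balls with $\mb x_0$ on its boundary
contains the Euclidean ball of radius $\sqrt{\kappa/N}\,\norm{\mb x_0}{2}$.
Recovery fails once the feasible set enters the interior of this common ball.

How large is $Z$? A random $m$-dimensional subspace captures, on average, a
fraction $m/N$ of the squared length of a vector, so $Z$ has mean $m$. It is
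rarely much larger:

\begin{lemma}\label{lem:tail}
If $\mc G$ is Gaussian and $m\le N$, then
$\prob{Z\ge t}\le\exp\big(-\frac{(t-m)^2}{4t}\big)$ for all $t>m$.
\end{lemma}

The proof is a Chernoff bound, given in Appendix \ref{app:SNN}. Taking
$t=\kappa$ and applying Lemma \ref{lem:compare}, we obtain:

\begin{theorem}\label{thm:general}
Let $\mb x_0\ne\mb0$, let $\norm{\cdot}{(i)}$ be $L_i$-Lipschitz for each $i$,
and define $\kappa$ by \eqref{eqn:kappa}. If $\mc G$ is Gaussian and
$m<\kappa$, then
\begin{equation}
\prob{\mb x_0\text{\rm\ is optimal in \eqref{eqn:general} for some weights}}
\;\le\;\exp\left(-\frac{(\kappa-m)^2}{4\kappa}\right).
\end{equation}
\end{theorem}

By \eqref{eqn:stronger}, this contains \cite[Theorem 5]{MHWG13}.

To deduce Theorem \ref{thm:SNN}, take $N=n^K$ and
$\norm{\tX}{(i)}=\norm{\tX_{(i)}}{*}$. An unfolding has $n$ singular values,
so $\norm{\tX_{(i)}}{*}\le\sqrt n\,\norm{\tX}{F}$ by the Cauchy--Schwarz
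inequality. With $L_i=\sqrt n$, formula \eqref{eqn:kappa} gives the $\kappa$
of Theorem \ref{thm:SNN}, and the probability bound follows. Finally, let
$\tX_0$ have ones at the positions $(j,\dots,j)$, $1\le j\le r$, and zeros
elsewhere. Each unfolding has $r$ ones, in distinct rows and distinct columns.
It therefore has rank $r$, nuclear norm $r$ and Frobenius norm $\sqrt r$. Thus
$\tX_0\in\mathfrak T_r$ and $\kappa=rn^{K-1}$, which completes the proof.

\section{A Better Competitor?}\label{sec:better}

Lemma \ref{lem:compare} inspects only one point of the feasible set. Could
another point give a better bound? For particular norms it may, but no bound
that depends only on $N$, $m$ and $\kappa$ can be improved in this way.

\begin{theorem}\label{thm:sharp}
Let $\mb x_0\ne\mb0$ and $0<\kappa<N$. There is a single norm, with $L_1=1$
and $\kappa_1=\kappa$, such that for every linear operator $\mc G$, the point
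$\mb x_0$ is optimal in \eqref{eqn:general} if and only if $Z\ge\kappa$.
\end{theorem}

So $\prob{Z\ge\kappa}$ is exactly the largest probability that $\mb x_0$ is
optimal, over all families of norms with parameter $\kappa$.

The same competitor also serves for {\em tensor completion}, where lower
bounds are available from \cite{OJFEH15} as well. If $\mc G$ reveals a
uniformly random set of $m$ entries, then $\mb P$ sets the other entries to
zero, and $\E Z=m$. By Lemma \ref{lem:compare} and Markov's inequality, the
probability that $\tX_0$ is optimal in \eqref{eqn:SNN} for some weights is at
most $m/\kappa$.

\section{Conclusion}

A sum of norms fails below the threshold $\kappa$ because the least-squares
solution is then smaller than the signal in all of the norms at once. Table
\ref{tab:summary} compares the resulting bound with the earlier ones. Since
the competitor does not depend on the objective, the same bound holds for a
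weighted maximum of the norms. It also holds for any other function of them,
convex or not, that strictly decreases when all its arguments do.

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}
\hline
{\bf Result} & {\bf Range} & {\bf Bound on recovery probability}\\
\hline\hline
\cite[Theorem 3.2]{OJFEH15} & $m\le\kappa/100$ & $10\exp(-\kappa/1600)$\\
\hline
\cite[Theorem 5]{MHWG13} & $m\le\kappa-2$ &
$4\exp\big(-\frac{(\kappa-m-2)^2}{16(\kappa-2)}\big)$\\
\hline
\cite[Theorem 5]{KSJ19} & $m\le\kappa-2$ &
$4\exp\big(-\frac{(\kappa-m-2)^2}{8(\kappa-2)}\big)$\\
\hline
Theorem \ref{thm:general} & $m<\kappa$ &
$\exp\big(-\frac{(\kappa-m)^2}{4\kappa}\big)$\\
\hline
\end{tabular}
\caption{{\bf Gaussian lower bounds,} in the notation of \eqref{eqn:kappa} and
without cone constraints.}
\label{tab:summary}
\end{table}

\appendix

\section{Proofs for Section \ref{sec:SNN}}\label{app:SNN}

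\begin{proof}[{\bf Proof of Lemma \ref{lem:tail}}]
The law of $\mc G$ is invariant under rotations of $\reals^N$, so
$N\norm{\mb P\mb u}{2}^2$ has the law of $Z$ for every unit vector $\mb u$. We
may therefore take $\mb u=\mb g/\norm{\mb g}{2}$, where $\mb g$ is a standard
Gaussian vector independent of $\mc G$. The squared length
$\norm{\mb g}{2}^2$ has mean $N$ and is independent of $(\mb u,\mb P)$, so
\[
N\norm{\mb P\mb u}{2}^2
=\E\big[\,\norm{\mb P\mb g}{2}^2\;\big|\;\mb u,\mb P\,\big].
\]
Since $\mb P$ has rank $m$ almost surely, $\norm{\mb P\mb g}{2}^2$ is
chi-squared with $m$ degrees of freedom. For $0<s<1$, the inequalities of
Markov and Jensen give
\[
\prob{Z\ge t}\;\le\;e^{-st/2}\,\E\,e^{sZ/2}
\;\le\;e^{-st/2}\,\E\,e^{s\norm{\mb P\mb g}{2}^2/2}
\;=\;e^{-st/2}(1-s)^{-m/2}.
\]
Choose $s=1-m/t$. The logarithm of the right-hand side is then
\[
-\frac t2\big(s+(1-s)\log(1-s)\big)
=\frac t2\int_0^s\log(1-v)\,dv
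\le-\frac{ts^2}{4}=-\frac{(t-m)^2}{4t},
\]
because $\log(1-v)\le-v$.
\end{proof}

\section{Proofs for Section \ref{sec:better}}

\begin{proof}[{\bf Proof of Theorem \ref{thm:sharp}}]
Rescale so that $\norm{\mb x_0}{2}=1$. Put $c=\sqrt{\kappa/N}\in(0,1)$, write
$\mb x_\perp$ for the component of $\mb x$ orthogonal to $\mb x_0$, and define
\[
\norm{\mb x}{(1)}
=c\,|\langle\mb x,\mb x_0\rangle|+\sqrt{1-c^2}\,\norm{\mb x_\perp}{2}.
\]
This norm is $1$-Lipschitz by the Cauchy--Schwarz inequality. Also
$\norm{\mb x_0}{(1)}=c$, so $\kappa_1=\kappa$. If $Z<\kappa$, then $\mb x_0$
is not optimal, by Lemma \ref{lem:compare}.

Suppose that $Z\ge\kappa$, so that $a=\norm{\mb P\mb x_0}{2}\ge c$. The unit
vector $\mb w=\mb P\mb x_0/a$ lies in the row space of $\mc G$, and it
satisfies $\langle\mb w,\mb x_0\rangle=a$ and
$\norm{\mb w_\perp}{2}=\sqrt{1-a^2}$. Hence, for every feasible $\mb x$,
\[
a=\langle\mb w,\mb x\rangle
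\le a\,|\langle\mb x,\mb x_0\rangle|+\sqrt{1-a^2}\,\norm{\mb x_\perp}{2}
\le\frac ac\,\norm{\mb x}{(1)},
\]
where the last step uses $a\ge c$. Thus
$\norm{\mb x}{(1)}\ge c=\norm{\mb x_0}{(1)}$, and $\mb x_0$ is optimal.
\end{proof}

\end{document}
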